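# Subexponential oracle complexity of approximate stationarity for smooth-minus-convex problems over simple polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimizing a smooth function minus a convex function over a polytope in $\mathbb R^n$, and ask how many oracle calls it takes to find a feasible point at which no feasible direction descends at a rate above $\varepsilon$. Under Lipschitz assumptions, we give a deterministic method that uses $s\,(n\beta/\varepsilon)^{O(\sqrt n)}$ function values. Here $s$ is the number of directions needed to positively span a cone of feasible directions, and $\beta$ is at most polynomial in the bit length of the constraints. Every simple polytope has $s\le 2n$. We also prove that the exponent $\sqrt n$ is optimal: for $n\ge32$ and $\varepsilon\le n^{-6}$, there are simple polytopes on which every randomized algorithm with a local oracle needs $(1/\varepsilon)^{\Omega(\sqrt n)}$ queries. No bound polynomial in $n$ and $1/\varepsilon$ holds even for boxes with unequal sides. Only oracle calls are counted, and queries may be infeasible.

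**Key words.** directional stationarity, positive spanning sets, oracle complexity, subexponential algorithms

**AMS subject classifications.** 90C26, 90C56, 90C60

## 1. Introduction

### 1.1. Background and problem formulation

The subject of this paper is the problem

$$\text{(P)}\qquad \min\{h(x)\equiv f(x)-g(x):x\in B\},$$

with the following standing assumption.

**Assumption 1.**

- $f:\mathbb R^n\to\mathbb R$ is differentiable, and both $f$ and $\nabla f$ are $1$-Lipschitz.
- $g:\mathbb R^n\to\mathbb R$ is convex and $1$-Lipschitz.
- $B=\{x:a_j^Tx\le b_j,\ j=1,\dots,m\}$, where $\|a_j\|=1$, has nonempty interior and diameter at most $1$.

Other Lipschitz constants and diameters reduce to these by scaling $x$ and $h$. The polytope is known, while the objective is available only through an oracle. The model includes concave minimization, and difference-of-convex (DC) programming with a smooth first component.

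A point $z\in B$ is *$\varepsilon$-stationary* if

$$h'(z;d)\ge-\varepsilon\|d\|\quad\text{for every feasible direction } d \text{ at } z. \tag{1.1}$$

The case $\varepsilon=0$ is stationarity, also called d-stationarity. Beck and Hallak [2] proved that stationarity can be decided along any finite set that positively spans the feasible directions, and they based two convergent methods on this fact. On a simple polytope, where each vertex lies on exactly $n$ facets, $2n$ directions suffice. Recognizing a stationary point is then cheap. Our question is how expensive it is to find one, up to accuracy $\varepsilon$.

When $g\equiv0$, the projected gradient method attains (1.1) in $O(\varepsilon^{-2})$ steps on every polytope. Much less is known for general $g$. Asymptotic guarantees of stationarity, under various assumptions, appear in [2, 6, 8, 14, 17], and a residual bound for $g$ given as a finite maximum appears in [16]. The rate in [3] concerns the decrease obtained by regularized line searches. As Greenstein and Hallak [9] point out, a small decrease bounds directional derivatives only when the spanning coefficients and feasible step lengths are controlled. They obtain this control under curvature bounds, for directions that admit a prescribed step. On a simple polytope, both quantities can be exponentially bad.

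On the negative side, testing stationarity of piecewise affine DC functions is co-NP-hard [20], and getting close to an approximately stationary point of a general Lipschitz function takes exponentially many queries [12]. These results concern larger function classes. To our knowledge, neither a superpolynomial lower bound nor a subexponential upper bound was known for (P) over simple polytopes.

We prove both. The bounds involve the spanning number $s$ and the logarithmic size parameter $\beta$ of Definition 2.1.

- On every polytope, an $\varepsilon$-stationary point can be found deterministically from $s\,(n\beta/\varepsilon)^{O(\sqrt n)}$ function values (Theorem 4.1).
- For $n\ge32$ and $\varepsilon\le n^{-6}$, some simple polytopes require $(1/\varepsilon)^{\Omega(\sqrt n)}$ queries, even with randomization and a concave objective. If also $\varepsilon\ge2^{-n/4}$, some boxes require $2^{\Omega(\sqrt{n\log(1/\varepsilon)})}$ queries (Theorem 5.1).

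Hence, for $n\ge32$ and $\varepsilon\le n^{-6}$, the worst-case oracle complexity over simple polytopes with $\beta\le1/\varepsilon$ is

$$(1/\varepsilon)^{\Theta(\sqrt n)}.$$

The method also gives a subexponential bound for unconstrained problems with an additional known convex Lipschitz term whose smoothness constant is exponentially large (Theorem 4.2). All bounds count oracle calls, which may be made outside $B$. We make no claim about running time.

The method searches recursively over geometrically decreasing scales. A search at one scale may call many searches at the next, so plain recursion is exponential in the number of scales. To control the branching, we track the volume of an approximate normal cone. Suitably normalized, this volume stays between $1$ and $K^{O(n)}$, where $K$ is polynomial in $n\beta/\varepsilon$. Inspecting about $K^{\sqrt n}$ points before descending forces every call after the first to divide the volume by $K^{\sqrt n}$. Such calls can therefore be nested only $O(\sqrt n)$ times.

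Several ingredients have precedents. Sampling before descending goes back to Aldous [1], and reducing the dimension along a thin direction to Lenstra [13]. Lemma 4.1(b) uses Minty's parametrization [15], and Lemma 4.3 moves weight between vertices as in Garber and Hazan [7]. The lower bound combines the usual chain argument, as in [5], with a counter on geometric scales, a device used for approximate equilibria in [19]. The exponent $\sqrt n$ also occurs in randomized simplex methods [11], whose analysis is different and concerns linear objectives.

**Paper layout.** Section 2 collects geometric facts, and section 3 treats approximate stationarity and an exact penalty. Section 4 presents and analyzes the method. Section 5 proves the lower bounds.

**Notation.** Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $P_C$ is the projection onto $C$. The *width* of a compact set $U$ along a unit vector $u$ is $\max_{w,w'\in U}\langle w-w',u\rangle$. For a subspace $E$, we write $\operatorname{vol}_EU$ for the $(\dim E)$-dimensional volume of $P_EU$, with $\operatorname{vol}_{\{0\}}U=1$. Standard facts of convex analysis [18] are used freely.

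## 2. Polytopes and volumes

### 2.1. Positive spanning sets and the size parameter

For $z\in B$, let $D_z$ be the cone of feasible directions and $N_B(z)$ its polar, the normal cone. Let $B_z$ be the smallest face containing $z$. Its dimension equals that of the lineality space of $D_z$. Let $\delta_z$ be the smallest positive slack $b_j-a_j^Tz$. Then $z+td\in B$ for every unit vector $d\in D_z$ and every $t\in[0,\delta_z]$.

**Definition 2.1.** The *spanning number* $s$ is the least integer such that every cone $D_z$ is positively spanned by at most $s$ vectors. The *size parameter* is $\beta=\lceil\log_2(3/\gamma)\rceil$, where $\gamma$ is the minimum of $\delta_v$ over the vertices $v$ of $B$.

Thus $s$ bounds the size of the smallest direction sets that can be used in [2], and $s\le2n$ if $B$ is simple. The number $\gamma\le1$ is the vertex-facet distance of [4]. We always have $\beta\ge2$. For rational constraints, Cramer's rule bounds $\beta$ by a polynomial in their bit length.

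**Lemma 2.1.** *Let $E$ be a subspace, $p\in\mathbb R^n$, $t>0$, and let $K>n$ be an integer. There is a point $q$ with $\|q-p\|\le t$ such that $q+E$ is at distance greater than $tK^{-1-\beta n^2}$ from every face of $B$ of dimension less than $n-\dim E$.*

*Proof.* Distinct vertices are at distance at least $\gamma$, so there are at most $(3/\gamma)^n\le2^{\beta n}$ of them. A proper face is determined by at most $n$ vertices, so there are at most $2^{\beta n^2}$ proper faces.

For each face $C$ in the statement, $C+E$ lies in a hyperplane. The points within distance $\chi t$ of a hyperplane occupy at most a fraction $n\chi$ of $p+t\mathbb B$. For $\chi=K^{-1-\beta n^2}$ these fractions sum to less than $1$, and any uncovered point serves as $q$. ∎

### 2.2. Volumes of projections

**Lemma 2.2.** *Let $U$ be a nonempty compact convex set and $E\ne\{0\}$ a subspace.*

(a) *If $U$ has width greater than $\omega$ along every unit vector of $E$, then $P_EU$ contains a ball of $E$ of radius $\omega/(2n)$.*

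(b) *If $P_EU$ contains a ball of $E$ of radius $n\zeta>0$, then for every subspace $E'\subseteq E$,*

$$\zeta^{-\dim E'}\operatorname{vol}_{E'}U\le\zeta^{-\dim E}\operatorname{vol}_EU.$$

*Proof.* (a) By John's theorem [10], $P_EU$ contains an ellipsoid whose dilation by the factor $\dim E$ about its center contains $P_EU$. The shortest semiaxis of this ellipsoid is therefore at least $\omega/(2n)$.

(b) The hypothesis passes to subspaces, so it suffices to treat $E'=E\cap u^\perp$ for a unit vector $u\in E$. The Steiner symmetral of $P_EU$ along $u$ has the same volume as $P_EU$. It contains the cone with base $P_{E'}U$ and height $n\zeta$. Hence $\operatorname{vol}_EU\ge\zeta\operatorname{vol}_{E'}U$. ∎

## 3. Optimality conditions

### 3.1. Approximate stationarity

Put $G(z)=\partial g(z)-\nabla f(z)\subseteq2\mathbb B$. Then $h'(z;d)=-\max_{v\in G(z)}\langle v,d\rangle$. Consequently, $z\in B$ is $\varepsilon$-stationary whenever

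$$\operatorname{dist}(v,N_B(z))\le\varepsilon\quad\text{for all }v\in G(z). \tag{3.1}$$

The descent lemma and the subgradient inequality give

$$h(z+d)\le h(z)-\langle v,d\rangle+\tfrac12\|d\|^2\quad\text{for all }z,d\in\mathbb R^n,\ v\in G(z). \tag{3.2}$$

### 3.2. An exact penalty and its approximate subgradients

Let $\psi=3\operatorname{dist}(\cdot,B)$ and $F=h+\psi$. The function $F$ is $5$-Lipschitz. Since $F(x)\ge h(P_Bx)$, we have $F(x^0)-\inf F\le2$ for every $x^0\in B$. If $z\in B$, then $\partial\psi(z)=N_B(z)\cap3\mathbb B$. If $z\notin B$, the only subgradient of $\psi$ at $z$ has norm $3$.

For $r\ge0$, the $r$-subdifferential

$$W(x,r)=\{w:\psi(y)\ge\psi(x)+\langle w,y-x\rangle-r\ \text{ for all }y\}$$

is a compact convex subset of $3\mathbb B$. It plays the role of the normal cone seen at scale $r$.

**Lemma 3.1.**

(a) $W(y,r)\subseteq W(x,r+6\|x-y\|)$.

(b) *For $\theta\in[0,1]$, the set $W(x,\theta r)$ contains a translate of $\theta W(x,r)$.*

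(c) *If $w\in W(y,r)$ and $w'\in W(y',r)$, then $\langle w-w',y-y'\rangle\ge-2r$.*

(d) $\operatorname{dist}(x,B)\cdot(\operatorname{diam}W(x,r))^2\le24r$.

*Parts* (a)–(c) *hold for every convex $3$-Lipschitz function $\psi$.*

*Proof.* Part (a) follows from $\|w\|\le3$ and the Lipschitz property. For (b), take a convex combination of the defining inequality with that of a fixed element of $\partial\psi(x)$. For (c), add the two defining inequalities.

For (d), suppose that $\alpha=\operatorname{dist}(x,B)>0$, and let $u=(x-P_Bx)/\alpha$. For $w\in W(x,r)$, the choice $y=P_Bx$ gives $\langle w,u\rangle\ge3-r/\alpha$. Hence $\|w-3u\|^2\le6r/\alpha$. ∎

## 4. The multiscale descent directions method

### 4.1. The method

Fix $\varepsilon\in(0,1/2]$ and set

$$\omega=\frac{\varepsilon}{4\sqrt n},\qquad \varrho=\frac{\omega}{2n},\qquad L=12\beta n^3,\qquad K=\Big\lceil\frac{40nL}{\omega^2}\Big\rceil,$$

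$$T=K^{\sqrt n},\qquad t_i=K^{-i},\qquad \sigma_i=\frac{2i}{K}.$$

Since $L\ge\max\{24,n\}$, we have

$$K\ge\max\{960/\omega^2,\ 20n/\varrho,\ 40L/\omega\}. \tag{4.1}$$

These inequalities justify the routine comparisons between scales made below.

The method is built on a recursive procedure whose input is a level $i$, a point $p$, and a subspace $E$. A point $y$ is *acceptable* for the call if

$$F(y)+\sigma_i\|y-p\|\le F(p)-t_{i+2}. \tag{4.2}$$

A call either *returns* a point to its parent or *stops* the entire method.

---

**Algorithm 1.** Procedure Search$(i,p,E)$.

**Step 1 (freeze).** Set $U=W(p,12t_i)$. While $U$ has width at most $\omega$ along some unit vector $u\in E$:

- if one of $p\pm t_iu$ is acceptable, return it;
- otherwise declare $u$ *frozen* and replace $E$ by $E\cap u^\perp$.

If now $E=\{0\}$, stop with output $p$.

**Step 2 (test).** Suppose that $i\ge3$, that this call, its parent, and its grandparent froze nothing, and that some $z\in B$ satisfies

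$$\|z-p\|\le t_{i-1},\qquad \delta_z\ge t_{i-2},\qquad \dim B_z\ge n-\dim E. \tag{4.3}$$

In that case, examine $p+t_{i-2}d$ for each unit vector $d$ generating an extreme ray of $D_z\cap E$. Return an acceptable one if it exists, and otherwise stop with output $z$.

**Step 3 (shift).** If Step 1 froze nothing, set $q=p$. Otherwise take $q$ from Lemma 2.1 with $t=t_{i+9}$.

**Step 4 (jump).** Call $y\in q+E$ *heavy* if

$$\|y-q\|\le2t_{i+1}\quad\text{and}\quad \operatorname{vol}_EW(y,13t_{i+9})\ge T^{-1}\operatorname{vol}_EU.$$

Let $Z$ be a maximal set of heavy points with pairwise distances at least $t_{i+4}$. Let $x$ minimize $\Phi(y)=F(y)+\sigma_{i+1}\|y-q\|$ over $Z\cup\{q\}$.

**Step 5 (descend).** While $\|x-q\|\le t_{i+1}$, and at most $2K$ times, replace $x$ by Search$(i+1,x,E)$. Then return $x-q+p$.

---

**Algorithm 2.** Multiscale descent directions (MDD) method.

**Input.** $x^0\in B$.

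**General step.** $x^{k+1}=\text{Search}(1,x^k,\mathbb R^n)$.

---

*Remark 4.1 (the roles of the steps).* Step 1 removes directions along which $F$ is certified to be nearly flat around $p$. Step 2 is the finite test of [2], carried out in the remaining subspace, where the cone turns out to be well conditioned. A section of a cone can have far more extreme rays than the cone itself, and Step 3 moves to a section for which this does not happen. Step 4 is the source of the subexponential bound.

### 4.2. Complexity analysis

Five lemmas precede the main theorem. The first bounds the work done within one call.

**Lemma 4.1.**

(a) *When the test in Step 2 is performed, the cone $C=D_z\cap E$ is pointed and has at most $s$ extreme rays. Every unit vector of $C$ is a nonnegative combination of their unit generators with coefficients summing to at most $6/\varrho$.*

(b) *The set $Z$ in Step 4 has at most $3T$ elements.*

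*Proof.* After Step 1, Lemma 2.2(a) shows that $P_EU$ contains a ball of $E$ of radius $\varrho$. Its center $c$ satisfies $\|c\|\le3$.

(a) Let $d\in C$ be a unit vector. Both $z$ and $z+t_{i-2}d$ lie in $B$, and $U\subseteq W(z,7t_{i-1})$ by Lemma 3.1(a). Hence $\langle w,d\rangle\le7/K\le\varrho/2$ for all $w\in U$. Choosing $w$ with $P_Ew=c+\varrho d$ gives

$$\varrho/2\le\langle-c,d\rangle\le3.$$

This proves pointedness. Taking the inner product of a conic representation with $-c$ bounds its coefficients.

By pointedness, the lineality space of $D_z$ meets $E$ only at $0$. By (4.3), it is a complement of $E$. The projection onto $E$ along this complement maps $D_z$ onto $C$, so $s$ vectors positively span $C$.

(b) Consider the sets

$$P_EW(y,13t_{i+9})+(y-q)/t_i,\qquad y\in Z.$$

If the sets of two distinct points $y,y'$ met, Lemma 3.1(c) would give $\|y-y'\|^2/t_i\le26t_{i+9}$. This is impossible, because the left side is at least $t_{i+8}$. So the sets are disjoint.

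By Lemma 3.1(a), they all lie in $P_EU+(2/K)(\mathbb B\cap E)$. Since $2/K\le\varrho/n$, this set lies in a translate of $(1+1/n)P_EU$, whose volume is at most $3\operatorname{vol}_EU$. Each of the disjoint sets has volume at least $T^{-1}\operatorname{vol}_EU$. ∎

**Lemma 4.2.** *Any point returned by* Search$(i,p,E)$ *is acceptable and lies in $p+E$. Throughout Step 5 we have $x\in q+E$ and $\Phi(x)\le F(q)$, and each child call that returns lowers $\Phi(x)$ by at least $t_{i+3}$.*

*Proof.* We use induction over the calls in the order in which they return. Returns in Steps 1 and 2 satisfy the claim by construction. The assertions on Step 5 follow from the claim for the children and the triangle inequality.

At the end of Step 5, either $2K$ children have returned or $\|x-q\|>t_{i+1}$. In the second case, $(\sigma_{i+1}-\sigma_i)\|x-q\|\ge2t_{i+2}$. In both cases,

$$F(x)+\sigma_i\|x-q\|\le F(q)-2t_{i+2}.$$

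Translating $x$ and $q$ by $p-q$ changes $F(x)-F(q)$ by at most $10t_{i+9}\le t_{i+2}$, which gives (4.2). ∎

A *chain* is a sequence of calls at levels $1,2,\dots$, each a child of the preceding one. In a chain we write $p_i,q_i,U_i$ for the objects of the call at level $i$, and $E_i$ for its subspace after Step 1. We have $\|q_i-p_i\|\le t_{i+9}$ and $\|p_{i+1}-q_i\|\le t_{i+1}$. Summing these bounds and using Lemma 3.1(a) gives

$$\|p_l-p_i\|\le\tfrac32t_{i+1},\qquad \|p_l-q_i\|\le\tfrac32t_{i+1},\qquad U_l\subseteq U_i\qquad(l>i). \tag{4.4}$$

**Lemma 4.3.** *No call has level greater than $L$.*

*Proof.* Consider a chain all of whose calls reach Step 5. At most $n-1$ of them freeze a direction. It therefore suffices to rule out a run of $12\beta n^2$ consecutive calls that freeze nothing.

Suppose such a run occupies the levels $j+1,\dots,l$, where $l=j+12\beta n^2$. We may assume that $j=0$ or that the call at level $j$ froze a direction. The calls in the run share a subspace $E\ne\{0\}$. If $j=0$, then $E=\mathbb R^n$. Otherwise $p_{j+1},\dots,p_l\in q_j+E$ by Lemma 4.2.

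Since $\operatorname{diam}U_l>\omega$, Lemma 3.1(d) gives

$$\operatorname{dist}(p_l,B)\le288t_l/\omega^2\le t_{l-1}.$$

Write $P_Bp_l$ as a convex combination of at most $n+1$ vertices, and consider the $n+2$ levels

$$i=j+11+\beta n^2+k(\beta+3),\qquad k=0,\dots,n+1.$$

They are all smaller than $l$, and their intervals $(t_{i+1},t_{i-2-\beta}]$ are disjoint. Choose a level $i$ whose interval contains none of the weights.

Move every weight that is at most $t_{i+1}$ to a vertex of largest weight, and call the resulting point $z$. Then

$$\|z-p_i\|\le nt_{i+1}+t_{l-1}+\tfrac32t_{i+1}\le t_{i-1}.$$

Every remaining weight exceeds $t_{i-2-\beta}$, so $\delta_z\ge\gamma t_{i-2-\beta}\ge t_{i-2}$. If $j\ge1$, the face $B_z$ is within distance $t_{i-1}\le t_{j+10+\beta n^2}$ of $q_j+E$. The choice of $q_j$ then forces $\dim B_z\ge n-\dim E$. For $j=0$ this inequality is trivial.

Thus (4.3) holds, and the call at level $i$ ends in Step 2, a contradiction. ∎

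**Lemma 4.4.** *If the method stops, its output is $\varepsilon$-stationary.*

*Proof.* Suppose that a call at level $i$ stops with output $z$. Consider the chain leading to it, and put $E=E_i$. Fix $v\in G(z)$. We first show that

$$\|P_{E^\perp}(v-w)\|\le3\omega\sqrt n\quad\text{for all }w\in\partial\psi(z). \tag{4.5}$$

Let $u$ be a direction frozen at a level $l\le i$ of the chain, and let $d=\pm u$. By (4.4) and the conditions in Step 2, $\|z-p_l\|\le3t_{l+1}$. The point $p_l+t_ld$ was not acceptable and $F$ is $5$-Lipschitz, so

$$F(z+t_ld)-F(z)\ge-(2L+31)t_l/K\ge-\omega t_l.$$

Take $w'\in\partial\psi(z+t_ld)$. By Lemma 3.1(a), both $w$ and $w'$ belong to $U_l$, so $\langle w'-w,d\rangle\le\omega$. By (3.2) and the convexity of $\psi$,

$$F(z+t_ld)-F(z)\le t_l\langle w'-v,d\rangle+\tfrac12t_l^2\le t_l\big(\langle w-v,d\rangle+2\omega\big).$$

Hence $|\langle v-w,u\rangle|\le3\omega$. The directions frozen in the chain form an orthonormal basis of $E^\perp$, and (4.5) follows.

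*Stopping in Step 1.* Here $E=\{0\}$, so every $w\in\partial\psi(z)$ satisfies $\|v-w\|\le\varepsilon$. In particular $\|w\|<3$. Therefore $z\in B$ and $w\in N_B(z)$, which gives (3.1).

*Stopping in Step 2.* Let $t=t_{i-2}\le1/K$, and let $d$ be one of the unit generators examined. Both $z$ and $z+td$ are feasible. Since $p_i+td$ was not acceptable and $\|z-p_i\|\le t/K$, inequality (3.2) gives

$$-(2L+11)t/K\le h(z+td)-h(z)\le-t\langle v,d\rangle+\tfrac12t^2.$$

So $\langle v,d\rangle\le3L/K$. By Lemma 4.1(a), every unit vector $d\in D_z\cap E$ then satisfies $\langle v,d\rangle\le18L/(K\varrho)\le\omega$. Thus $v$ is within distance $\omega$ of the polar cone, which is $N_B(z)+E^\perp$. In other words, some $w\in N_B(z)$ has $\|P_E(v-w)\|\le\omega$.

Suppose that $\|w\|>3$. Then $\bar w=3w/\|w\|$ belongs to $\partial\psi(z)$, and

$$\|P_E\bar w\|\le\|P_Ev\|+\omega,\qquad \|P_{E^\perp}\bar w\|\le\|P_{E^\perp}v\|+3\omega\sqrt n.$$

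These give $3=\|\bar w\|\le\|v\|+\varepsilon$, which is false. Hence $w\in\partial\psi(z)$, and (4.5) yields $\|v-w\|\le\omega+3\omega\sqrt n\le\varepsilon$. ∎

The last lemma controls the branching. A call is *late* if it has a parent and is not that parent's first child.

**Lemma 4.5.** *Consider a chain all of whose calls reach Step 5. Put $\zeta=K^{-10}$ and $V_i=\zeta^{-\dim E_i}\operatorname{vol}_{E_i}U_i$. Whenever the indicated levels belong to the chain,*

(a) *$1\le V_i\le K^{11n}$ and $V_{i+1}\le V_i$;*

(b) *if the call at level $i+1$ is late, then $V_{i+9}\le V_i/T$.*

*Proof.* (a) The set $P_{E_i}U_i$ contains a ball of radius $\varrho$ and lies in $3\mathbb B$. Lemma 2.2(b) with $E'=\{0\}$ gives $V_i\ge1$, and clearly $V_i\le(6/\zeta)^n\le K^{11n}$.

Let $i<l\le i+9$. By (4.4) and Lemma 3.1(a), $U_i\subseteq W(p_l,24t_i)$. By Lemma 3.1(b), $U_l$ contains a translate of $\frac{t_l}{2t_i}U_i$. Therefore $P_{E_i}U_l$ contains a ball of radius $\varrho K^{-9}/2\ge n\zeta$, and Lemma 2.2(b) gives

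$$V_l\le\zeta^{-\dim E_i}\operatorname{vol}_{E_i}U_l. \tag{4.6}$$

Since $U_l\subseteq U_i$, part (a) follows.

(b) Let $\Phi$ and $Z$ belong to the call at level $i$. The function $\Phi$ is $6$-Lipschitz. An earlier child of this call has returned, so Lemma 4.2 gives

$$\Phi(p_{i+1})\le\Phi(z)-t_{i+3}\quad\text{for all }z\in Z.$$

For $l>i$, the same lemma gives $F(p_{l+1})+\sigma_{l+1}\|p_{l+1}-q_l\|\le F(q_l)$. As $\sigma_{i+1}\le\sigma_{l+1}$, we obtain

$$\Phi(p_{l+1})\le\Phi(q_l)\le\Phi(p_l)+6t_{l+9}.$$

Undo the intermediate shifts by setting

$$y=p_{i+9}-\sum_{l=i+1}^{i+8}(q_l-p_l)=p_{i+1}+\sum_{l=i+1}^{i+8}(p_{l+1}-q_l).$$

Then $y\in q_i+E_i$, $\|y-p_{i+9}\|\le2t_{i+10}$, and $\|y-q_i\|\le2t_{i+1}$. Moreover,

$$\Phi(y)\le\Phi(p_{i+1})+24t_{i+10}<\Phi(z)-6t_{i+4}\quad\text{for all }z\in Z.$$

So $y$ is farther than $t_{i+4}$ from every point of $Z$. By the maximality of $Z$, it is not heavy. Since $U_{i+9}\subseteq W(y,13t_{i+9})$, it follows that $\operatorname{vol}_{E_i}U_{i+9}<T^{-1}\operatorname{vol}_{E_i}U_i$. Now apply (4.6). ∎

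**Theorem 4.1 (complexity of the MDD method).** *Under Assumption 1, for every $\varepsilon\in(0,1/2]$, the MDD method outputs an $\varepsilon$-stationary point of* (P) *after at most*

$$s\,K^{222\sqrt n}=s\,(n\beta/\varepsilon)^{O(\sqrt n)}$$

*evaluations of $h$.*

*Proof.* By Lemma 4.3, every call returns or stops. Each call at level $1$ that returns lowers $F$ by at least $K^{-3}$, so there are at most $2K^3+1$ calls at that level. The method therefore stops, and Lemma 4.4 applies to its output.

Consider a chain ending at level $k$. Lemma 4.5 applies to its first $k-1$ calls. Among the indices $i\le k-10$ in one residue class modulo $9$, at most $\log_TK^{11n}=11\sqrt n$ can have a late call at level $i+1$. The chain thus contains at most $99\sqrt n+9\le108\sqrt n$ late calls.

A call is determined by its ancestor at level $1$, its own level, and the levels and sibling ranks of the late calls in its chain. There are fewer than $2KL$ possible pairs of level and rank. Using $3L\le K$, the total number of calls is at most

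$$(2K^3+1)\,L\,(2KL)^{108\sqrt n}\le K^{4+216\sqrt n}.$$

By Lemma 4.1, each call itself evaluates $h$ at no more than $2n+s+3T+2\le sKT$ points. ∎

The constants have not been optimized. The angles and edge lengths of $B$ enter the bound only through the logarithmic quantity $\beta$.

### 4.3. A nonpolyhedral convex term

The volume argument does not use the polyhedral structure. This gives a bound for DC programs in which the smoothness constant appears only through its logarithm.

**Theorem 4.2.** *Let $f$ and $g$ satisfy Assumption 1. Let $\psi$ be a known convex $3$-Lipschitz function with a $\lambda$-Lipschitz gradient, where $\lambda\ge1$. Suppose that $F=h+\psi$ satisfies $F(x^0)-\inf F\le\Delta$. For $\varepsilon\in(0,1/2]$, a point $z$ with $F'(z;d)\ge-\varepsilon\|d\|$ for all $d$ can be found from*

$$(1+\Delta)\big(n\log_2(2\lambda)/\varepsilon\big)^{O(\sqrt n)}$$

*evaluations of $h$.*

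*Proof.* Run the method with this $\psi$ and with $L=24n+\lceil\log_2\lambda\rceil$. Omit Step 2 and always take $q=p$.

By the descent lemma, $W(p,r)$ lies within distance $\sqrt{2\lambda r}$ of $\nabla\psi(p)$. At level $L$ we therefore have $(\operatorname{diam}U)^2\le96\lambda t_L\le\omega^2$, so the call ends in Step 1. This replaces Lemma 4.3.

Lemmas 4.1(b), 4.2, and 4.5 and inequality (4.5) use only the convexity and the Lipschitz constant of $\psi$. The method can stop only with $E=\{0\}$, and then (4.5) gives $\|v-\nabla\psi(z)\|\le\varepsilon$ for all $v\in G(z)$. The calls are counted as before, with at most $\Delta K^3+1$ of them at level $1$. ∎

## 5. Lower bounds

A *local oracle* answers a query $x\in\mathbb R^n$ in the same way for any two objectives that agree on a neighborhood of $x$. It may reveal the value, all directional derivatives, and the whole subdifferential. The instances below have $f\equiv0$.

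### 5.1. The hard instances

Fix integers $Q\ge4$, $A\ge2$, and $k,r\ge1$ such that

$$4r(k+1)\le n,\qquad Q^r\ge16A^{2k},\qquad \varepsilon\le(n^3AQ^3)^{-1}. \tag{5.1}$$

**The polytope.** Let $\Pi$ be a regular $Q$-gon whose vertices are unit vectors. For $Q=4$, take its sides parallel to the axes. Put $\tau_j=(2A)^{-j}/(2\sqrt n)$. For each depth $j=0,\dots,k$, take two *registers*, each a copy of $(\tau_j\Pi)^r$.

Let $B$ be the product of all registers and of an interval $[0,\tau_0]$ for each unused coordinate. This is a simple polytope of diameter at most $1$. It is a box when $Q=4$.

A *key* is a list $\kappa=(e_1,\dots,e_r)$ of vertices of $\Pi$. For a register $R$ of depth $j$, with planar blocks $x_{R,1},\dots,x_{R,r}$, define the affine function

$$\phi_{R,\kappa}(x)=\sum_{b=1}^r\big(\tau_j-\langle e_b,x_{R,b}\rangle\big).$$

On $B$ it takes values in $[0,2r\tau_j]$, and it vanishes exactly when $R$ holds $\tau_j\kappa$.

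We say that $x\in B$ *matches* $\kappa$ in $R$ if $\phi_{R,\kappa}(x)\le2\tau_j/Q^2$. A point matches at most one key in each register. Indeed, each summand is at least $\|x_{R,b}-\tau_je_b\|^2/(2\tau_j)$, and distinct vertices of $\Pi$ are more than $4/Q$ apart.

**The counter.** Take the complete $A$-ary tree with depths $0,\dots,k$. Number its nodes $1,\dots,M$ in postorder, so that every node comes after its descendants. Note that $A^k<M\le2A^k$. Assign to each node $l$ a register $R(l)$ of its depth, with consecutive siblings using different registers.

Draw independent uniform keys $\kappa_1,\dots,\kappa_M$, and write $\phi_l=\phi_{R(l),\kappa_l}$. Let $y^0$ be a fixed vertex of $B$ whose unused coordinates are zero. Obtain $y^l$ from $y^{l-1}$ by writing $\kappa_l$ into $R(l)$.

Let $S_l$ be the sum of the unused coordinates and of the functions $\phi_{R,\kappa}$ over all registers $R$, where $\kappa$ is the key held by $R$ in $y^l$. Then $S_l\ge0$ on $B$, with equality only at $y^l$.

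For $l<M$, let $\nu(l)$ be the next sibling of $l$, or its parent if there is no next sibling. Define the set of *locked* nodes by

$$\Lambda_l=\{i:i<l\le\nu(i)\}.$$

Also let $\pi(l)\le l$ be the first node in the subtree rooted at the parent of $l$.

**Lemma 5.1.**

(a) $|\Lambda_l|\le k$.

(b) *If $i\in\Lambda_l$, then $\phi_i(y^{l-1})=\phi_i(y^l)=0$.*

(c) *If $l<M$, then $l\in\Lambda_{l+1}$ and $\Lambda_{\pi(l)}\subseteq\Lambda_{l+1}\setminus\{l\}$.*

*Proof.* (a) The intervals $(i,\nu(i)]$ of nodes of equal depth are disjoint, and the root is never locked.

(b) The only node of $(i,\nu(i)]$ that can have the depth of $i$ is its next sibling, which uses the other register. So the key $\kappa_i$ is not overwritten in this interval.

(c) The first claim is immediate. A node $i\in\Lambda_{\pi(l)}$ precedes the subtree of the parent of $l$. Hence $\nu(i)$ is not a proper descendant of that parent. Since $\nu(i)\ge\pi(l)$, it is at least the number of the parent, which is at least $l+1$. ∎

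**The objective.** Put $\eta=1/(8rAQ^2)$, $c_1=0$, and $c_{l+1}=c_l-\eta S_{l+1}(y^l)$. Define

$$H_l=c_l+\eta S_l+\sum_{i\in\Lambda_l}\phi_i,\qquad \widetilde H_l=H_l-2\sqrt n\,(k-|\Lambda_l|)\operatorname{dist}(\cdot,B),$$

$$h=n^{-3/2}\min_{1\le l\le M}\widetilde H_l.$$

Each $H_l$ is affine. Its gradient has norm at most $1+\eta$ in each planar block, so $H_l$ is $\sqrt n$-Lipschitz. Each $\widetilde H_l$ is concave and $(2k+1)\sqrt n$-Lipschitz. Thus $g=-h$ satisfies Assumption 1.

### 5.2. The query bound

**Lemma 5.2.**

(a) *The only $\varepsilon$-stationary point is $y^M$.*

(b) *Let $l<M$ and $x\in\mathbb R^n$. If $P_Bx$ does not match $\kappa_l$ in $R(l)$, then $\widetilde H_{l+1}(x)>\widetilde H_{\pi(l)}(x)$.*

*Proof.* (a) An $\varepsilon$-stationary point exists, since $h$ attains its minimum on $B$. Let $x$ be one, and let $l$ be the largest index attaining the minimum that defines $h(x)$.

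By Lemma 5.1(b), each block enters $H_l$ through a multiple, at least $\eta$, of $\tau_j-\langle e,x_{R,b}\rangle$, where $\tau_je$ is the position of that block in $y^l$. For every $y\in\Pi$,

$$\langle e,e-y\rangle\ge\sin(\pi/Q)\|e-y\|\ge(2/Q)\|e-y\|.$$

If $x\ne y^l$, move one differing block or unused coordinate toward its position in $y^l$. This direction is feasible, and $h$ decreases along it at a rate of at least $2\eta/(Qn^{3/2})>\varepsilon$. Hence $x=y^l$.

If $l<M$, Lemma 5.1(b) gives $H_{l+1}(y^l)=c_l=H_l(y^l)$, contradicting the choice of $l$. So $x=y^M$.

(b) For a node $i\ge2$ of depth $j'$, we have on $B$

$$(c_i+\eta S_i)-(c_{i-1}+\eta S_{i-1})\ge-4r\eta\tau_{j'}.$$

Let $j$ be the depth of $l$. The nodes $\pi(l),\dots,l+1$ lie in the subtree of the parent of $l$. The scales of the nodes in that subtree sum to at most $2\tau_{j-1}=4A\tau_j$. Together with Lemma 5.1(c), this gives

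$$H_{l+1}-H_{\pi(l)}\ge\phi_l-16rA\eta\tau_j=\phi_l-2\tau_j/Q^2\quad\text{on }B.$$

The left side is $2\sqrt n$-Lipschitz, and $|\Lambda_{l+1}|>|\Lambda_{\pi(l)}|$. Therefore

$$\widetilde H_{l+1}(x)-\widetilde H_{\pi(l)}(x)\ge(H_{l+1}-H_{\pi(l)})(P_Bx)>0.\qquad∎$$

**Theorem 5.1 (lower bounds).** *There is an absolute constant $c>0$ such that the following holds for $n\ge32$ and $0<\varepsilon\le n^{-6}$.*

(a) *There is a simple polytope, with at most $n\varepsilon^{-1/8}$ facets and $\beta\le1/\varepsilon$, that has the following property. For every randomized algorithm making at most $\varepsilon^{-c\sqrt n}$ queries to a local oracle, there is an objective satisfying Assumption 1, with $f\equiv0$, for which the output is farther than $\varepsilon$ from every $\varepsilon$-stationary point with probability at least $3/4$.*

(b) *If also $\varepsilon\ge2^{-n/4}$, some box has the same property for algorithms making at most $2^{c\sqrt{n\log_2(1/\varepsilon)}}$ queries.*

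*Proof.* We first show that $A^k$ queries do not suffice when (5.1) holds. By averaging, it is enough to consider a deterministic algorithm with at most $M-1$ queries, run against random keys.

Let $h_i=n^{-3/2}\min_{l\le i}\widetilde H_l$. This function depends only on $\kappa_1,\dots,\kappa_i$. Consider an auxiliary run in which the $i$th query $x^i$ is answered according to $h_i$. In this run, $x^i$ is independent of $\kappa_i,\dots,\kappa_M$, and the output is independent of $\kappa_M$.

For $i\le l<M$, the point $P_Bx^i$ matches $\kappa_l$ in $R(l)$ with probability at most $Q^{-r}$. Since $\varepsilon\le2\tau_0/Q$, the output is within $\varepsilon$ of $y^M$ with probability at most $Q^{-r}$. So with probability at least $1-M^2Q^{-r}\ge3/4$, none of these events occurs.

In that case, Lemma 5.2(b) shows that no piece with index greater than $i$ attains the minimum at $x^i$. Thus $h=h_i$ near $x^i$ for every $i$, and the true run coincides with the auxiliary one. By Lemma 5.2(a), the algorithm fails.

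It remains to choose the parameters.

(a) Take $A=Q=\lfloor\varepsilon^{-1/8}\rfloor$, $k=\lfloor\sqrt{n/8}\rfloor-1$, and $r=2k+2$. Then (5.1) holds and $A^k=\varepsilon^{-\Omega(\sqrt n)}$. The polytope has at most $nQ$ facets. Also $\gamma\ge\tau_k/Q^2$, which gives $\beta\le nQ\le1/\varepsilon$.

(b) Put $\ell=\lfloor\frac14\log_2(1/\varepsilon)\rfloor$, and take $Q=4$, $A=2^\ell$, $k=\lfloor\sqrt{n/(16\ell)}\rfloor$, and $r=k\ell+2$. Then $k\ge1$, (5.1) holds, and $A^k\ge2^{\sqrt{n\ell}/8}$. ∎

Combining Theorems 4.1 and 5.1(a) determines the exponent.

**Corollary 5.1.** *Let $n\ge32$ and $0<\varepsilon\le n^{-6}$. Over problems satisfying Assumption 1 with a simple polytope and $\beta\le1/\varepsilon$, the worst-case oracle complexity of finding an $\varepsilon$-stationary point is $(1/\varepsilon)^{\Theta(\sqrt n)}$. This holds both for deterministic algorithms using only function values and for randomized algorithms, with success probability $2/3$, using all local information.*

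*Remark 5.1 (comparison with earlier methods).* A concave function is minimized on a segment by evaluating the two endpoints. Theorem 5.1 therefore also covers methods that perform exact line searches of $h$ on feasible segments. These include the greedy and randomized methods of [2] with $h$ as its own majorizer, whatever rule selects the directions.

The final example shows that the factor $s$ cannot be removed from Theorem 4.1.

*Example 5.1.* Let $n\ge2$, $\tau=1/(2\sqrt n)$, and $B=\{x:|x_j|\le x_n\le\tau\text{ for }j<n\}$. This pyramid has $\beta=O(\log n)$. For $\xi\in\{-1,1\}^{n-1}$, put

$$h_\xi(x)=\frac1{2n}\min\Big\{\tfrac12x_n-n\operatorname{dist}(x,B),\ \ (n-\tfrac32)x_n-\sum_{j<n}\xi_jx_j\Big\}.$$

The second term equals $-\tau/2$ at the vertex $y=\tau(\xi,1)$ and is nonnegative at every other vertex. If this term is active at a feasible $x\ne y$, then $h_\xi$ decreases toward $y$ at a rate of at least $1/(8n^{3/2})$. If it is inactive, then $x\ne0$, and $h_\xi$ decreases at least as fast toward the origin. For $\varepsilon<1/(8n^{3/2})$, the only $\varepsilon$-stationary point is therefore $y$.

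At any query $x$, the second term can be strictly smaller than the first only if $\xi$ is the sign vector of the first $n-1$ coordinates of $P_Bx$. Each function value thus tests at most one candidate for $\xi$, and $\Omega(2^n)$ values are needed.
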